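# CHORUS: Optimal Communication for Decentralized Bilevel Optimization without Lower-Level Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized bilevel optimization (DBO) without lower-level strong convexity (LLSC). For this problem, the DUET method of Qin et al. (2025) has squared KKT residual about $T^{-2/7}$ after $T$ communication rounds, provided its dual iterates stay bounded. We introduce a randomized method, CHORUS, that needs no bound on the multipliers. On a network of $m$ agents with spectral gap $1/\chi$, it reaches squared residual $\epsilon^2$ in

$$\widetilde O\big(\sqrt\chi\,(\epsilon^{-3}+m^{-1/4}\epsilon^{-7/2})\big)$$

rounds, where $\widetilde O$ hides one factor $\log m$. For fixed $\chi$, this is the rate $T^{-2/3}+m^{-1/7}T^{-4/7}$. We prove a matching lower bound for zero-respecting algorithms with unlimited local computation. Larger networks therefore need fewer rounds, even though gradients are exact and the data are arbitrarily heterogeneous. Methods that return a common upper-level point cannot achieve this gain. We also show that the lower-level conditions can be met to any accuracy in a number of rounds independent of that accuracy and of all smoothness constants, and we determine this number up to a constant factor.

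## 1 Introduction

Let $m\ge2$ agents communicate over a connected undirected graph. Agent $i$ holds an upper-level (UL) objective $f_i$ and a lower-level (LL) objective $g_i$. Together they solve

$$\min_{x_i\in\mathbb R^{p_1},\ y_i\in\mathcal S_i(x_i)}\ \frac1m\sum_{i=1}^m f_i(x_i,y_i)\quad\text{s.t.}\quad x_1=\dots=x_m, \tag{1}$$

where $\mathcal S_i(x)=\arg\min_{y\in\mathbb R^{p_2}}g_i(x,y)$. Each $f_i$ may be nonconvex. Each $g_i(x,\cdot)$ is convex and may have many minimizers.

Qin et al. (2025) add a quadratic term of weight $\mu_t\asymp t^{-p}$ to each LL objective. Their main theorem bounds a stationarity measure of the regularized problem by $O(T^{-(1-5p-11\tau/4)})$, for small $\tau>0$. If the dual iterates are bounded, this yields a squared KKT residual of about $T^{-2/7}$ for the original problem. If the exact regularized multipliers are also bounded, the rate becomes about $T^{-2/5}$.

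Two difficulties stand in the way of a better result. First, multipliers need not be bounded when the LL Hessian degenerates, and large multipliers make the Lagrangian highly curved. Second, this curvature is a real obstacle for methods that output a common UL point: we show that they need $\Omega(\sqrt\chi\,\epsilon^{-7/2})$ rounds for every $m$. To go further, an algorithm must make use of the small disagreement that the convergence metric permits.

Our contributions are as follows.

- **Communication Independent of LL Accuracy.** UL stationarity $\epsilon$ and consensus error $\delta$ take $O(\sqrt\chi(n^{3/2}+n^2/\sqrt m))$ rounds, where $n=\Delta/(\epsilon\delta)$ and $\Delta$ is the initial gap. The LL residuals can be made arbitrarily small with no further communication (Theorem 1).
- **A Single-Loop Method with a Network Speedup.** A second variant uses one oracle call per agent per iteration and saves a factor $m^{1/4}$ in iterations (Theorem 2).
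- **Matching Lower Bounds.** Both results are optimal in the accuracy, in $m$ and in $\chi$, up to $\log m$ for the second (Theorem 3 and Corollary 4).

## 2 Related Work

**1) Decentralized Bilevel Optimization.** Most analyses require LLSC (e.g., Niu et al., 2023). The closest work to ours is Qin et al. (2025), whose problem and KKT system we adopt. Ma et al. (2026) allow a shared nonconvex LL problem and prove stationarity for a Moreau-envelope penalty. Their speedup in $m$ comes from averaging stochastic gradient noise, which is absent here.

**2) Centralized Bilevel Optimization without LLSC.** The KKT residual used here goes back to Liu et al. (2023). Dong et al. (2026) improve their rates, still assuming bounded multipliers and a UL objective that is strongly convex in $y$. For general equality constraints, Goyens and Grapiglia (2026) obtain $\widetilde O(\epsilon^{-4})$ with a first-order quadratic penalty method. Lu and Mei (2024) and Alcantara et al. (2026) use other KKT systems, so their bounds are not directly comparable. Table 1 summarizes the comparable results.

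**3) Sources of Our Techniques.** Momentum with random step lengths is the continuized acceleration of Even et al. (2021), studied for nonconvex functions by Hermant et al. (2026). The use of random scaling to make an exponential average of nearby gradients small is due to Zhang and Cutkosky (2024), following Cutkosky et al. (2023). Independent sampling as a way to convexify a sum over agents appears in Bonnans et al. (2023). Coupling a local model to an anchor is familiar from Dinh et al. (2020), and Chebyshev gossip is from Scaman et al. (2017). Our penalty is modeled on the standard linear solid of viscoelasticity.

The lower bound uses zero-chains (Carmon et al., 2020), lengthened by linear chains (Li et al., 2021) and split between distant agents (Scaman et al., 2017; Sun and Hong, 2019). What we add is the control of sampling error under heterogeneity, and a chain that stays hard when the agents disagree by much more than the length of its links.

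| Method | Setting | Multiplier or convexity hypotheses | Cost for squared residual $\epsilon^2$ |
|---|---|---|---|
| DUET | Decentralized | Bounded dual iterates | About $\epsilon^{-7}$ rounds |
| DUET | Decentralized | Also bounded exact multipliers | About $\epsilon^{-5}$ rounds |
| Dong et al. | Centralized | Both bounds, $f$ strongly convex in $y$ | About $\epsilon^{-4}$ outer steps |
| Quadratic penalty | Centralized | None | $\widetilde O(\epsilon^{-4})$ oracle calls |
| **CHORUS** | Decentralized | None | $\widetilde\Theta(\sqrt\chi(\epsilon^{-3}+m^{-1/4}\epsilon^{-7/2}))$ rounds |

*Table 1: KKT guarantees without LLSC.*

## 3 The CHORUS Algorithm

The name stands for **c**ontinuized momentum, **h**ereditary penalty, and **o**utput by **r**andom **u**ncoordinated **s**ampling.

Bold letters stack the agents' vectors. They carry the inner product $\langle\mathbf a,\mathbf b\rangle=\frac1m\sum_i\langle a_i,b_i\rangle$, and their norms and gradients refer to it. The projector $P$ replaces each block by the network average.

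**1) Reformulation and Convergence Metric.** Write $q_i=(x_i,y_i)$ and $c_i=\nabla_yg_i$, and let $J_i$ be the Jacobian of $c_i$. By convexity, $y_i\in\mathcal S_i(x_i)$ if and only if $c_i(q_i)=0$. Given multipliers $v_i$, split the local Lagrangian gradient into its $x$-part and $y$-part:

$$(r_i,e_i)=\nabla f_i(q_i)-J_i(q_i)^\top v_i .$$

The UL stationarity, adjoint, LL feasibility and consensus errors are

$$\mathsf S=\|P\mathbf r\|,\qquad \mathsf A=\|\mathbf e\|,\qquad \mathsf F=\|\mathbf c\|,\qquad \mathsf C=\|\mathbf x-P\mathbf x\|.$$

We set

$$\mathrm{KKT}=\mathsf S^2+\mathsf A^2/m+\mathsf F^2+\mathsf C^2. \tag{2}$$

At consensus, $\mathsf S^2+\mathsf A^2/m$ is the squared Euclidean gradient norm of $\frac1m\sum_i(f_i-v_i^\top c_i)$ in $(x,y_1,\dots,y_m)$. Qin et al. display the $x$-equation agent by agent, but their analysis controls its network average. Only the average can vanish for general heterogeneous data.

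An **$\epsilon$-KKT point** is one with $\mathrm{KKT}\le\epsilon^2$ and $\mathsf A\le1/40$. The second condition is automatic when $\epsilon\le1/(40\sqrt m)$. On larger networks it keeps the adjoint equation from becoming vacuous.

**2) Consensus Mechanism.** Let $M$ be a symmetric doubly stochastic mixing matrix supported on the graph. Put $\lambda=\|M-P\|<1$ and $\chi=1/(1-\lambda)$. In $\lceil\sqrt\chi\rceil$ rounds, the agents can apply a symmetric matrix $\widetilde M$ with $\widetilde MP=P$ and $\|\widetilde M-P\|\le1/2$ (Lemma 3). Define $W=I-\widetilde M$ and $B=\widetilde M^{\lceil\log_4m\rceil}$. Then

$$\tfrac12(I-P)\preceq W\preceq\tfrac32(I-P),\qquad PB=BP=P,\qquad\|B-P\|\le m^{-1/2}. \tag{3}$$

**3) The Hereditary Penalty.** CHORUS works on a potential $U\ge0$ with a position $\mathbf z$ and a slowly moving memory $\mathbf w$. Let $f_i^*$ be a lower bound on $f_i$. There are two variants.

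*CHORUS-L (local steps).* Here $z_i$ is an anchor for $x_i$, and $\mathbf q$ is a separate local state:

$$U=\frac1m\sum_i\Big[f_i(q_i)-f_i^*+\frac\beta2\|c_i(q_i)\|^2\Big]+\frac\rho2\|\mathbf z-\mathbf x-\mathbf w\|^2+\frac\rho2\|\mathbf w\|^2+\frac\rho2\langle\mathbf z,W\mathbf z\rangle .$$

The penalty force is $\boldsymbol\xi=\rho(\mathbf z-\mathbf x-\mathbf w)$. In the routine **Relax**, each agent runs gradient descent on

$$\phi_i(q)=f_i(q)-f_i^*+\tfrac\beta2\|c_i(q)\|^2+\tfrac\rho2\|z_i-x-w_i\|^2$$

from its current $q_i$ until $\|\nabla\phi_i(q_i)\|\le\eta$. The step size is given in Lemma 4. Relax uses no communication.

*CHORUS-S (single loop).* Here $\mathbf z=(\mathbf z',\mathbf z'')$ determines $\mathbf x=B\mathbf z'$ and $\mathbf y=\mathbf z''/\sqrt m$. Let $h$ be the Huber function, equal to $\|a\|^2/2$ for $\|a\|\le1$ and to $\|a\|-1/2$ otherwise. Set

$$U=\frac1m\sum_i\big[f_i(q_i)-f_i^*+\rho\,h(c_i(q_i)-w_i)\big]+\frac\rho2\|\mathbf w\|^2+\frac\rho2\langle\mathbf z',W\mathbf z'\rangle .$$

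The force is $\xi_i=\rho\nabla h(c_i(q_i)-w_i)$, and Relax does nothing.

In both variants, $\nabla_{\mathbf w}U=\rho\mathbf w-\boldsymbol\xi$.

**4) The Algorithm.** The parameters are $\gamma$, $\Lambda$ and $K$, and the agents share a random seed. Start from $q_i=(x_0,y_{i,0})$, with $\mathbf w=0$ and velocity $\mathbf u_0=0$. Take $z_i=x_0$ in CHORUS-L and $z_i=(x_0,\sqrt m\,y_{i,0})$ in CHORUS-S. Perform Steps 1 and 2 for $k=0,\dots,2K-1$, and then Step 3.

- *Step 1 (Move for a Random Time).* Draw a common integer $\tau_k$ with $\Pr(\tau_k=j)=\gamma(1+\gamma)^{-j-1}$ for $j\ge0$. Call Relax. Then repeat $\tau_k$ times: set $\mathbf z\leftarrow\mathbf z+\gamma\mathbf u_k$ and call Relax. Denote the resulting values by $\mathbf z_k,\mathbf w_k,\mathbf q_k,\boldsymbol\xi_k,U_k$, and compute $\mathbf G_k=\nabla_{\mathbf z}U$ there.

- *Step 2 (Update Position, Memory and Velocity).*
$$\mathbf z\leftarrow\mathbf z_k-\frac{\mathbf G_k}\Lambda,\qquad \mathbf w\leftarrow(1-\gamma)\mathbf w_k+\frac\gamma\rho\boldsymbol\xi_k,\qquad \mathbf u_{k+1}=(1-\gamma)\Big(\mathbf u_k-\frac{\mathbf G_k}\Lambda\Big).$$

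- *Step 3 (Sample Independently).* Draw a common $k$ uniformly from $\{K,\dots,2K-1\}$. Let $\pi$ be the distribution on $\{0,\dots,k\}$ with $\pi_s\propto(1-\gamma)^{k-s}$. Each agent draws **its own independent** index $s_i\sim\pi$ and outputs $q_{i,s_i}$, with multiplier
$$v_i=-\beta c_i(q_{i,s_i})\ \ \text{(CHORUS-L)},\qquad v_i=-\sum_s\pi_s\xi_{i,s}\ \ \text{(CHORUS-S)}.$$

One iteration costs $O(\sqrt\chi)$ rounds in CHORUS-L and $O(\sqrt\chi\log m)$ rounds in CHORUS-S. Every message is a vector in $\mathbb R^{p_1}$.

## 4 Theoretical Convergence Rate Analysis

Fix $L\ge1$.

**Assumption 1 (UL Objectives).** Each $f_i$ is bounded below by $f_i^*$, and $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (LL Objectives).** Each $g_i$ is twice differentiable and convex in $y$. The maps $c_i$ and $J_i$ are $L$-Lipschitz.

**Assumption 3 (Initialization).** We have $y_{i,0}\in\mathcal S_i(x_0)$ for all $i$, and $\frac1m\sum_i(f_i(x_0,y_{i,0})-f_i^*)\le\Delta$.

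Assumptions 1 and 2 follow from those of Qin et al. Some solvability condition is also necessary, since $g_i(x,y)=y$ gives $\mathsf F\equiv1$. An exact start is not needed, because the proofs use only that $U=O(\Delta)$ initially. Whenever $\mathcal S_i(x_0)\ne\emptyset$, local gradient descent on $g_i(x_0,\cdot)$ drives $c_i$ to zero within a fixed ball, and so provides such a start.

We write $\lesssim$ for inequality up to an absolute constant, unless stated otherwise.

**Theorem 1 (Convergence of CHORUS-L).** *Suppose Assumptions 1–3 hold. Let $\delta>0$, $0<\eta\le\epsilon$ and $n=\Delta/(\epsilon\delta)\ge1$. Choose*

$$\rho=\frac\Delta{\delta^2},\quad\beta=\frac\Delta{\eta^2},\quad\Lambda=4\rho,\quad K=8\Big\lceil n^{3/2}+\frac{n^2}{\sqrt m}\Big\rceil,\quad\gamma=\tfrac14\max\{K^{-1/3},m^{-1/2}\}.$$

*Then CHORUS-L uses $O(\sqrt\chi(n^{3/2}+n^2/\sqrt m))$ rounds, and its output satisfies*

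$$\mathbb E\,\mathsf S^2\lesssim\epsilon^2,\qquad\mathbb E\,\mathsf C^2\lesssim\delta^2,\qquad\mathbb E\,\mathsf F^2\lesssim\eta^2,\qquad\mathsf A\le\eta .$$

*All constants are absolute. With probability at least $1-\theta$, the number of local oracle calls is polynomial in $m,L,\Delta,1/\delta,1/\eta,1/\theta$.*

The second variant has no local loop.

**Theorem 2 (Convergence of CHORUS-S).** *Suppose Assumptions 1–3 hold, and let $0<\epsilon,\delta\le m^{-1/2}$. Choose*

$$\rho=\delta^{-2},\quad\Lambda=6L^2\rho,\quad\gamma=\frac{\delta^{1/2}}{6L^2m^{1/4}},\quad K=\Big\lceil\frac{6L^2}{m^{1/4}\delta^{3/2}\epsilon^2}\Big\rceil .$$

*Then CHORUS-S uses $O(K)$ gradients and Hessian-vector products per agent and $O(K\sqrt\chi\log m)$ rounds. With probability at least $3/4$,*

$$\mathsf S^2+\mathsf A^2/m\le C\epsilon^2,\qquad\mathsf F^2+\mathsf C^2\le C\delta^2,$$

*where $C$ depends only on $L$ and $\Delta$.*

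For the lower bound we use the standard **zero-respecting** model, with the origin as starting point. Each agent has a set of known coordinates of $(x,y)$, initially empty. It may evaluate $\nabla f_i(q)$, $\nabla g_i(q)$ and $J_i(q)^\top v$ for any $q$ and $v$ supported on known coordinates. The supports of the answers then become known to it. In one round, it learns every coordinate known to its neighbors. Its output must be supported on known coordinates.

Randomization, the number of local queries and the message size are unrestricted. Both CHORUS and DUET belong to this model when started at zero.

**Theorem 3 (Lower Bound).** *There are absolute constants $\epsilon_0,L_0>0$ with the following property. Let $64\le\chi\le m^2$, $0<\epsilon\le\epsilon_0$, $0<\eta\le\delta\le\epsilon_0$, $0\le\zeta\le1/40$ and $n=1/(\epsilon\delta)$. For each claim below, there are a network of $m$ agents with $1-\lambda\ge1/\chi$ and an instance satisfying Assumptions 1–3, with $L=L_0$, $\Delta=1$ and every $\mathcal S_i(x)$ nonempty, on which the claim holds for all zero-respecting algorithms.*

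*(a) An output with $\mathsf S\le\epsilon$, $\mathsf C\le\delta$, $\mathsf F\le\eta$ and $\mathsf A\le\zeta$ requires*

$$\Omega\Big(\sqrt\chi\,\Big[n^{3/2}+\min\Big\{\frac{n^2}{\sqrt m},\ \frac{n}{\epsilon\sqrt\eta\,m^{1/4}}\Big\}\Big]\Big)\ \text{rounds}.$$

*(b) If $\mathsf C=0$ is also required, then $\Omega(\sqrt\chi\,\eta^{-3/2}\epsilon^{-2})$ rounds are necessary.*

Part (a) matches Theorem 1 whenever $\eta\le\min\{\delta,\sqrt m\,\delta^2\}$. With $\eta=\delta$, it matches Theorem 2 up to $\log m$.

**Corollary 4 (Optimal Communication Complexity).** *Under Assumptions 1–3, for $0<\epsilon<1$, CHORUS finds an $\epsilon$-KKT point with probability at least $3/4$ in*

$$O\big(\sqrt\chi\,(\epsilon^{-3}+m^{-1/4}\epsilon^{-7/2}\log m)\big)$$

*rounds, with a constant depending only on $L$ and $\Delta$. In the setting of Theorem 3, $\Omega(\sqrt\chi(\epsilon^{-3}+m^{-1/4}\epsilon^{-7/2}))$ rounds are necessary.*

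The proofs are in the appendices. Three remarks explain the main ideas.

- Both upper bounds rest on one descent lemma, which uses no convexity. Let $U_k^-$ be the potential at the start of iteration $k$, and let $R_k\ge0$ be the total decrease of $U$ due to Relax in that iteration. Put $V_k=U_k^-+\frac\Lambda2(1+\gamma)\|\mathbf u_k\|^2$.

  **Lemma 1 (Descent with Memory).** *With the parameters of Theorem 1 or 2, we have $\mathbb EU_k\le4\,\mathbb EV_k$ and*
  $$\mathbb E\Big[V_{k+1}+\frac{\gamma\Lambda}2\|\mathbf u_{k+1}\|^2+\frac\gamma{2\rho}\|\boldsymbol\xi_k-\rho\mathbf w_k\|^2+R_k\Big]\le\mathbb EV_k .$$

- The velocity term makes a *time average* of gradients small, although no single gradient need be small. Step 3 turns this time average into an average over agents, with a sampling variance that is divided by $m$.

- With heterogeneous data, individual forces can be large while their average is small. The memory term bounds their fluctuation in time, and hence the sampling variance. No similarity assumption is needed.

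**Discussions.** Qin et al. sum the feasibility and consensus errors over agents, whereas (2) averages them. Their normalization corresponds to $\delta=\eta=\epsilon/\sqrt m$. For small $\epsilon$, Theorems 2 and 3 then give $\widetilde\Theta(\sqrt\chi\,m^{1/2}\epsilon^{-7/2})$ rounds, against $\Omega(\sqrt\chi\,m^{3/4}\epsilon^{-7/2})$ under exact consensus. The gain $m^{1/4}$ is therefore present in both normalizations.

Theorem 1 also applies to their regularized objectives $\Phi^i_\mu$, which are smooth and bounded below under their assumptions. Take $f_i=\Phi^i_\mu$ and $g_i=0$, with hypergradients computed locally. The number of rounds then depends on $\mu$ only through the initial gap. This controls $\frac1m\sum_i\nabla\Phi^i_\mu(x_i)$. We claim no new bound for their auxiliary measure $\Pi$, which evaluates the hypergradient at the network average.

## 5 Conclusion

We determined the communication complexity of approximate KKT points in DBO without LLSC, up to a factor $\log m$ and with no assumption on the multipliers. The guarantees are randomized, and the parameters depend on the target accuracy. The lower bound concerns zero-respecting methods in unrestricted dimension, with $\Delta$ bounding the *average* initial gap. It remains open whether a gap bound for every agent allows a larger speedup.

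## Appendix A: Proof of the Upper Bounds

The proof has six steps. We establish smoothness, prove Lemma 1, bound averages over the sampling window, and then derive the three statements. Both parameter choices satisfy $\gamma\le\rho/\Lambda\le1/4$ and $\gamma K\ge1$. Also $V_0\le\Delta$.

**Step 1: Smoothness of the potential.** We claim that $\nabla_{(\mathbf z,\mathbf w)}U$ is $\Lambda$-Lipschitz in $(\mathbf z,\mathbf w)$.

In CHORUS-L, with $\mathbf q$ fixed, $U$ is quadratic with Hessian norm at most $2\rho+\frac32\rho\le\Lambda$.

In CHORUS-S, the linear map $\mathbf z\mapsto\mathbf q$ has norm at most 1. We have $\|J_i\|\le L$, and $\nabla h$ is 1-Lipschitz and bounded by 1. So $(q,w)\mapsto h(c_i(q)-w)$ has an $(L^2+1+L)$-Lipschitz gradient. The total constant is at most $L+3L^2\rho+\frac32\rho\le\Lambda$.

Since $U\ge0$, it follows that

$$\|\nabla_{(\mathbf z,\mathbf w)}U\|^2\le2\Lambda U. \tag{4}$$

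Thus $\sqrt U$ is Lipschitz in $(\mathbf z,\mathbf w)$. By induction, all quantities below are bounded by polynomials in the $\tau_k$, so they are integrable.

**Step 2: Proof of Lemma 1.** Condition on the state at the start of iteration $k$. Let $\mathbf G^{(j)}$ be the value of $\nabla_{\mathbf z}U$ after $j$ moves and the accompanying calls to Relax. This sequence does not depend on $\tau_k$, and $\mathbf G_k=\mathbf G^{(\tau_k)}$. Smoothness gives

$$U_k+R_k-U_k^-\le\sum_{j<\tau_k}\Big(\gamma\langle\mathbf G^{(j)},\mathbf u_k\rangle+\frac{\Lambda\gamma^2}2\|\mathbf u_k\|^2\Big).$$

The geometric law satisfies $\gamma\Pr(\tau_k>j)=\Pr(\tau_k=j)$. Taking expectations therefore yields

$$\mathbb E[U_k+R_k]\le\mathbb E\Big[U_k^-+\langle\mathbf G_k,\mathbf u_k\rangle+\frac{\gamma\Lambda}2\|\mathbf u_k\|^2\Big]. \tag{5}$$

The position and memory updates are gradient steps of sizes $1/\Lambda$ and $\gamma/\rho\le1/\Lambda$. Hence

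$$U_{k+1}^-\le U_k-\frac1{2\Lambda}\|\mathbf G_k\|^2-\frac\gamma{2\rho}\|\boldsymbol\xi_k-\rho\mathbf w_k\|^2. \tag{6}$$

Since $(1+2\gamma)(1-\gamma)^2\le1$, the velocity update gives

$$\frac\Lambda2(1+2\gamma)\|\mathbf u_{k+1}\|^2\le\frac\Lambda2\|\mathbf u_k\|^2-\langle\mathbf G_k,\mathbf u_k\rangle+\frac1{2\Lambda}\|\mathbf G_k\|^2. \tag{7}$$

Adding (5)–(7) in expectation proves the descent inequality. By (4), $\langle\mathbf G_k,\mathbf u_k\rangle\le U_k/2+\Lambda\|\mathbf u_k\|^2$. Inserting this in (5) gives $\mathbb EU_k\le4\,\mathbb EV_k$. ∎

Telescoping the lemma, we obtain $\mathbb EU_k\le4\Delta$ and

$$\sum_k\mathbb E\|\mathbf u_k\|^2\le\frac{2\Delta}{\gamma\Lambda},\qquad\sum_k\mathbb E\|\boldsymbol\xi_k-\rho\mathbf w_k\|^2\le\frac{2\rho\Delta}\gamma,\qquad\sum_k\mathbb ER_k\le\Delta. \tag{8}$$

**Step 3: Controlling the sampling window.** For a sequence $a_s$, write $\widehat a=\sum_s\pi_sa_s$ and $\operatorname{Var}(a)=\sum_s\pi_s\|a_s-\widehat a\|^2$. Replacing $\widehat a$ by any other center can only increase the latter sum.

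**Lemma 2.** *Over the trajectory and the common index $k$,*

$$\mathbb E\widehat U\lesssim\Delta,\quad\mathbb E\|\widehat{\mathbf G}\|^2\lesssim\frac{\gamma\Lambda\Delta}K,\quad\mathbb E\operatorname{Var}(\mathbf z)\lesssim\frac\Delta{\gamma^3\Lambda K},\quad\mathbb E\operatorname{Var}(\boldsymbol\xi)\lesssim\frac{\rho\Delta}{\gamma K}.$$

*Proof.* The first bound follows from $\mathbb EU_s\le4\Delta$.

We have $\pi_s=\gamma(1-\gamma)^{k-s}/Z$, where $Z=1-(1-\gamma)^{k+1}\ge1/2$ because $\gamma K\ge1$. Unrolling the velocity recursion gives

$$\widehat{\mathbf G}=-\frac{\gamma\Lambda}{(1-\gamma)Z}\,\mathbf u_{k+1}.$$

Averaging over $k$ and using (8) proves the second bound.

For any sequence, $\|a_{k-l}-a_k\|^2\le l\sum_{t=k-l}^{k-1}\|a_{t+1}-a_t\|^2$. For a fixed lag $l$, each increment occurs for at most $l$ values of $k$. Also $\sum_l\gamma(1-\gamma)^ll^2\le2/\gamma^2$. Therefore

$$\sum_{k=K}^{2K-1}\sum_{s\le k}\pi_s\|a_s-a_k\|^2\le\frac4{\gamma^2}\sum_{t=0}^{2K-2}\|a_{t+1}-a_t\|^2. \tag{9}$$

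The position increments are

$$\mathbf z_{t+1}-\mathbf z_t=\frac{\mathbf u_{t+1}}{1-\gamma}-\mathbf u_t+\gamma\tau_{t+1}\mathbf u_{t+1}.$$

Here $\tau_{t+1}$ is independent of $\mathbf u_{t+1}$, and $\mathbb E(\gamma\tau_{t+1})^2=2+\gamma$. So (8) and (9) give the third bound.

Finally,

$$\operatorname{Var}(\boldsymbol\xi)\le2\sum_s\pi_s\|\boldsymbol\xi_s-\rho\mathbf w_s\|^2+2\sum_s\pi_s\|\rho\mathbf w_s-\rho\mathbf w_k\|^2 .$$

Sum this over $k$. In the first term, each $s$ receives total $\pi$-weight at most 2. For the second term, apply (9) with $\rho\mathbf w_{t+1}-\rho\mathbf w_t=\gamma(\boldsymbol\xi_t-\rho\mathbf w_t)$. Both terms are then bounded by a multiple of $\sum_t\|\boldsymbol\xi_t-\rho\mathbf w_t\|^2$, and (8) finishes the proof. ∎

Let $\mathbb E_*$ denote expectation over the independent indices $s_i$ only. For a stacked sequence $\mathbf a_s$, let $\mathbf a_*=(a_{i,s_i})_i$. Independence gives

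$$\mathbb E_*\|P\mathbf a_*\|^2=\|P\widehat{\mathbf a}\|^2+\frac1m\operatorname{Var}(\mathbf a). \tag{10}$$

Write $\mathbf z'=\mathbf z$ in CHORUS-L. In both variants, the definition of $U$ and (3) give $\|\mathbf x_s-P\mathbf z_s'\|^2\lesssim U_s/\rho$. Since $\mathsf C\le\|\mathbf x_*-P\widehat{\mathbf z}'\|$, we get

$$\mathbb E_*\mathsf C^2\lesssim\widehat U/\rho+\operatorname{Var}(\mathbf z). \tag{11}$$

**Step 4: Proof of Theorem 1.** At agent $i$'s output, $\nabla\phi_i=(r_i-\xi_{i,s_i},\,e_i)$, and this vector has norm at most $\eta$. Thus $\mathsf A\le\eta$ and $\mathsf S\le\eta+\|P\boldsymbol\xi_*\|$.

We have $\mathbf G_s=\boldsymbol\xi_s+\rho W\mathbf z_s$ and $PW=0$, so $P\widehat{\boldsymbol\xi}=P\widehat{\mathbf G}$. By (10) and Lemma 2,

$$\mathbb E\,\mathsf S^2\lesssim\eta^2+\frac{\rho\Delta}K\Big(\gamma+\frac1{\gamma m}\Big)\lesssim\eta^2+\epsilon^2n^2\Big(K^{-4/3}+\frac1{K\sqrt m}\Big)\lesssim\epsilon^2 .$$

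Since $\gamma^3K\ge1/64$, Lemma 2 and (11) give $\mathbb E\,\mathsf C^2\lesssim\Delta/\rho=\delta^2$. Next, $\mathbb E_*\mathsf F^2\le2\widehat U/\beta$, so $\mathbb E\,\mathsf F^2\lesssim\eta^2$. Each iteration communicates only to apply $W$ once. Lemma 4 bounds the local work. ∎

**Step 5: Proof of Theorem 2.** In this step, constants may depend on $L$ and $\Delta$. By Lemma 2 and Markov's inequality, with probability at least $7/8$,

$$\widehat U\lesssim1,\quad\|\widehat{\mathbf G}\|^2\lesssim\epsilon^2,\quad\operatorname{Var}(\mathbf z)\lesssim m\delta^2\epsilon^2,\quad\operatorname{Var}(\boldsymbol\xi)\lesssim\sqrt m\,\epsilon^2/\delta. \tag{12}$$

Fix a trajectory and an index $k$ satisfying (12). From $\|\nabla h\|^2\le2h$, we get $\|\widehat{\boldsymbol\xi}\|^2\le2\rho\widehat U\lesssim\delta^{-2}$.

For every $\mathbf z$ and $i$, (3) gives

$$\|(B\mathbf z')_i\|\le\|P\mathbf z'\|+\sqrt m\,\|(B-P)\mathbf z'\|\le2\|\mathbf z'\|,\qquad\|z_i''\|/\sqrt m\le\|\mathbf z''\|.$$

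By linearity,

$$\operatorname{Var}(q_i)\le4\operatorname{Var}(\mathbf z)\quad\text{for every agent }i. \tag{13}$$

*Stationarity.* Define

$$d_{i,s}=\nabla f_i(q_{i,s})+J_i(q_{i,s})^\top\xi_{i,s},\qquad\psi_{i,s}=\nabla f_i(q_{i,s})+J_i(q_{i,s})^\top\widehat\xi_i .$$

For a vector with $x$-part $\mathbf a'$ and $y$-part $\mathbf a''$, let $\mathcal T\mathbf a=(P\mathbf a',\mathbf a''/\sqrt m)$. The output satisfies $(r_i,e_i)=\psi_{i,s_i}$. Using (10) for the $x$-part,

$$\mathbb E_*[\mathsf S^2+\mathsf A^2/m]=\|\mathcal T\widehat{\boldsymbol\psi}\|^2+\frac1m\operatorname{Var}(\boldsymbol\psi)\le2\|\mathcal T\widehat{\mathbf d}\|^2+2\|\widehat{\mathbf d}-\widehat{\boldsymbol\psi}\|^2+\frac1m\operatorname{Var}(\boldsymbol\psi).$$

We bound the three terms. The chain rule gives $\mathbf G_s=(B\mathbf d_s'+\rho W\mathbf z_s',\ \mathbf d_s''/\sqrt m)$. Hence $\|\mathcal T\widehat{\mathbf d}\|^2\le\|\widehat{\mathbf G}\|^2\lesssim\epsilon^2$.

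The second term is a covariance:

$$\widehat d_i-\widehat\psi_i=\sum_s\pi_s\big(J_i(q_{i,s})-J_i(\widehat q_i)\big)^\top(\xi_{i,s}-\widehat\xi_i).$$

By Cauchy–Schwarz, (12), (13) and $\epsilon,\delta\le m^{-1/2}$,

$$\|\widehat{\mathbf d}-\widehat{\boldsymbol\psi}\|^2\le4L^2\operatorname{Var}(\mathbf z)\operatorname{Var}(\boldsymbol\xi)\lesssim m^{3/2}\delta\epsilon^4\le\epsilon^2 .$$

For the third term, $\psi_{i,s}$ is an $L(1+\|\widehat\xi_i\|)$-Lipschitz function of $q_{i,s}$. So (13) gives

$$\frac1m\operatorname{Var}(\boldsymbol\psi)\le\frac{8L^2}m\big(1+\|\widehat{\boldsymbol\xi}\|^2\big)\operatorname{Var}(\mathbf z)\lesssim\epsilon^2 .$$

*Consensus.* By (11), (12) and $m\epsilon^2\le1$, we have $\mathbb E_*\mathsf C^2\lesssim\delta^2$.

*Feasibility.* Convexity and $h(2a)\le4h(a)$ imply $h(c)\le2h(c-w)+\|w\|^2$. Therefore $Y=\frac1m\sum_ih(c_i(q_{i,s_i}))$ satisfies $\mathbb E_*Y\le2\widehat U/\rho\lesssim\delta^2$. Moreover $\|c\|^2\le2h(c)+4h(c)^2$, so $\mathsf F^2\le2Y+4mY^2$.

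Apply Markov's inequality to $\mathsf S^2+\mathsf A^2/m$, $\mathsf C^2$ and $Y$, and use $m\delta^2\le1$. All the claimed bounds hold with conditional probability at least $7/8$, hence with probability at least $3/4$ overall. ∎

**Step 6: Proof of Corollary 4.** Let $\epsilon'=\epsilon/C'$ for a large constant $C'=C'(L,\Delta)$. If $\epsilon\le1/(40\sqrt m)$, apply Theorem 2 with both tolerances equal to $\epsilon'$. Otherwise, apply Theorem 1 with all three tolerances equal to $\epsilon'$, followed by Markov's inequality. In that case $\epsilon^{-4}/\sqrt m\le40\epsilon^{-3}$.

For the lower bound, take $\delta=\eta=\epsilon$ and $\zeta=1/40$ in Theorem 3(a). If $m\le\epsilon^{-2}$, the minimum there equals $m^{-1/4}\epsilon^{-7/2}$. If $m>\epsilon^{-2}$, this quantity is below $n^{3/2}=\epsilon^{-3}$. ∎

## Appendix B: Proof of the Lower Bound

One group of agents holds a nonconvex chain. Two distant groups hold alternating linear links that delay progress along it. Auxiliary notation in this appendix is independent of Appendix A.

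**Step 1: Groups and parameters.** Use the network of Lemma 5. It has three disjoint sets of $m_0=\lfloor m/4\rfloor\ge m/8$ agents. Two of them, $\mathcal I_1$ and $\mathcal I_2$, are at distance at least $\sqrt\chi/8$. Let $\mathcal I_0$ be a subset of the third, and put $\alpha=m/|\mathcal I_0|$. We treat three cases together.

| Case | Size of $\mathcal I_0$ | $Q^*$ | Purpose |
|---|---|---|---|
| (i) | $m_0$ | $n$ | First term in (a) |
| (ii) | $1$ | $\min\{n^2/m,\ 1/(\eta\epsilon^2\sqrt m)\}$ | Second term in (a) |
| (iii) | $m_0$ | $1/(\eta\epsilon^2)$ | Part (b), where we set $\delta=\eta$ |

In each case it suffices to prove the bound $\Omega(\sqrt\chi\,n\sqrt{Q^*})$. In case (ii) we may assume $Q^*\ge n$, since otherwise case (i) gives more. Take $\epsilon_0=1/5000$. Then in all cases

$$5000^2\le Q^*\le n^2/\alpha,\qquad\eta\epsilon^2\sqrt\alpha\,Q^*\le3. \tag{14}$$

Set

$$Q=\lfloor Q^*/5000^2\rfloor,\qquad N=\lfloor n/\sqrt{Q^*}\rfloor,\qquad\sigma=6\epsilon,\qquad\ell=\frac1{40\sigma Q}.$$

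Then $Q,N\ge1$ and $QN\gtrsim n\sqrt{Q^*}$. Moreover,

$$\sigma\delta\sqrt Q\,\max\{N,\sqrt\alpha\}\le6/5000. \tag{15}$$

**Step 2: The linear links.** The vector $x$ consists of $Q$ consecutive blocks $(a_j,t_{j,1},\dots,t_{j,N},b_j)$. The matrix $D$ has $N+1$ rows per block, given by the linear forms

$$a_j/\sqrt N-t_{j,1},\qquad t_{j,l}-t_{j,l+1}\ \ (1\le l<N),\qquad t_{j,N}-b_j/\sqrt N .$$

Give these rows the types 1 and 2 alternately. Let $D_k$ be $D$ with all rows not of type $k$ set to zero. Let $\nu_j$ equal $(1,N^{-1/2},\dots,N^{-1/2},1)$ on block $j$ and zero elsewhere. Then $\|\nu_j\|=\sqrt3$, $D\nu_j=0$ and $\|D\|\le2$. We also have

$$\|a-b\|\le2N\|Dx\|,\qquad\|v\|\le2N\|D^\top v\|. \tag{16}$$

The first inequality holds because the rows of block $j$ sum to $(a_j-b_j)/\sqrt N$. For the second, work in one block. There $v_0=\sqrt N(D^\top v)_a$ and $v_l-v_{l-1}=(D^\top v)_{t_l}$. So each of the $N+1$ entries of $v$ is at most $\sqrt{2N}\|D^\top v\|$ in absolute value.

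**Step 3: The nonconvex chain.** Fix a $C^2$ function $\Psi$ with $\Psi=0$ on $(-\infty,0]$, $\Psi=1$ on $[1,\infty)$ and $0\le\Psi'\le2$. Let $\Gamma(t)=\int_{-\infty}^t\Psi(u-3)\,du$, so that $\Gamma(t)\ge t-4$. With the convention $b_0=1$ in $H$, define

$$H(a,b)=\sum_{j=1}^Q\big[\Gamma(b_j)-a_j+(1-\Psi(b_{j-1}))(1+\sin a_j)\big],$$

$$\mathcal H(x)=\sigma\ell\,\big[H(a/\ell,b/\ell)-H(0,0)\big].$$

The partial derivatives are

$$\begin{aligned}\partial_{a_j}H&=-1+(1-\Psi(b_{j-1}))\cos a_j\in[-2,0],\\ \partial_{b_j}H&=\Psi(b_j-3)-\Psi'(b_j)(1+\sin a_{j+1})\in[-4,1],\end{aligned} \tag{17}$$

where the last product is absent for $j=Q$. The Hessian of $H$ is banded with bounded entries, and $H(0,0)=Q-1$. Consequently,

$$\|\nabla\mathcal H\|\le5\sigma\sqrt Q,\qquad\|\nabla^2\mathcal H\|\lesssim\sigma^2Q,\qquad\mathcal H(x)\ge-\sigma\sqrt Q\,\|a-b\|-\tfrac18. \tag{18}$$

**Step 4: The bilevel instance.** Write $y=(y^0,y')$, where $y^0$ is a scalar and $y'$ has one coordinate per row of $D$. Split $v_i$ and $e_i$ in the same way. Put

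$$\kappa=\max\{1,40\zeta\sqrt\alpha\}\le\sqrt\alpha,\qquad\theta=\alpha/\kappa,\qquad\mu=24\eta\sqrt\alpha/\theta .$$

For $i\in\mathcal I_0$, define

$$f_i=\kappa\int_{-\infty}^{y^0}\Psi(2+2u/\theta)\,du,\qquad g_i=\frac\mu2\big(y^0-\theta\mathcal H(x)\big)^2 .$$

For $i\in\mathcal I_k$ with $k\in\{1,2\}$, define

$$f_i=\sqrt{1+\|y'\|^2},\qquad g_i=\frac\delta2\|y'\|^2-\langle D_kx,y'\rangle .$$

All other agents have $f_i=g_i=0$.

Every $g_i(x,\cdot)$ is convex and has a minimizer, and $0\in\mathcal S_i(0)$. The initial gap is at most $\kappa\theta=\alpha$ on $\mathcal I_0$ and zero elsewhere, so its average is at most 1. Every $f_i$ is $\kappa$-Lipschitz, so the instance also meets the Lipschitz hypothesis of Qin et al.

On $\mathcal I_0$, we have $|f_i''|\le4\kappa^2/\alpha\le4$ and $\mu\le24\eta$. By (14), (15) and (18),

$$\mu\theta\|\nabla\mathcal H\|\lesssim\eta\sigma\sqrt{\alpha Q}\lesssim1,\qquad\mu\theta\|\nabla^2\mathcal H\|\lesssim\eta\epsilon^2\sqrt\alpha\,Q\lesssim1 .$$

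The other agents have bounded constants because $\|D\|\le2$. So Assumptions 1–3 hold with $\Delta=1$ and an absolute $L_0$.

**Step 5: Progress is slow.** Give the $l$-th coordinate of $x$ level $l$. If a row of $D$ joins coordinates $l-1$ and $l$, give its $y'$-coordinate level $l$. Give $y^0$ level 0. An agent's level is the largest level it knows, initially 0.

By (17), $\partial_{b_j}H=0$ when $b_j=0$, and $\partial_{a_j}H=0$ when $b_{j-1}=a_j=0$. It follows that a query raises an agent's level by at most one. A query can raise the level from $l-1$ to $l$ only in two situations:

- the agent is in $\mathcal I_0$ and coordinate $l$ is some $a_j$;
- the agent is in $\mathcal I_k$ and a row of type $k$ joins coordinates $l-1$ and $l$.

Consecutive rows in a block have different types. After the level of one row is first reached, it must therefore travel between $\mathcal I_1$ and $\mathcal I_2$ before the next can be reached. This happens $N$ times per block. Hence, with fewer than $QN\sqrt\chi/8$ rounds, every agent's output has $b_Q=0$.

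Suppose, for a contradiction, that such an output satisfies $\mathsf S\le\epsilon$, $\mathsf C\le\delta$, $\mathsf F\le\eta$ and $\mathsf A\le\zeta$, with $\mathsf C=0$ in case (iii). Let $\bar x$ be the network average, and let $\operatorname{av}_k$ denote the mean over $\mathcal I_k$.

**Step 6: The linear links are nearly satisfied.** For $i\in\mathcal I_0$, we have $e_i^0=f_i'(y_i^0)-\mu v_i^0$ and $r_i=\mu\theta v_i^0\nabla\mathcal H(x_i)$. Thus $r_i=\alpha\omega_i\nabla\mathcal H(x_i)$, where

$$\omega_i=\Psi(2+2y_i^0/\theta)-e_i^0/\kappa,\qquad\operatorname{av}_0|e_i^0|/\kappa\le\zeta\sqrt\alpha/\kappa\le1/40. \tag{19}$$

For $i\in\mathcal I_k$ with $k\in\{1,2\}$, we have $r_i=D_k^\top v_i'$. Let $\tilde v$ agree with $\operatorname{av}_kv_i'$ on the rows of type $k$. Then

$$\frac1m\sum_ir_i=\operatorname{av}_0\big[\omega_i\nabla\mathcal H(x_i)\big]+\frac{m_0}mD^\top\tilde v. \tag{20}$$

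The left side has norm at most $\epsilon$. The first term on the right has norm at most $10\sigma\sqrt Q$. So (15) and (16) give

$$\delta\|\tilde v\|\le176\,\delta N\sigma\sqrt Q\le1/4 .$$

Fix $k\in\{1,2\}$ and put $p=D_k\bar x$. For $i\in\mathcal I_k$, we have $\|p-\delta y_i'\|\le\|c_i\|+2\|x_i-\bar x\|$. The mean of the right side over $\mathcal I_k$ is at most $3\sqrt8\,\delta\le9\delta$. Using $\|\nabla_{y'}f_i\|\le1$ and $\langle\nabla_{y'}f_i,y_i'\rangle\ge\|y_i'\|-1$, we obtain

$$\operatorname{av}_k\langle\nabla_{y'}f_i,p\rangle\ge\|p\|-\delta-2\operatorname{av}_k\|p-\delta y_i'\|\ge\|p\|-19\delta .$$

On the other hand, $\nabla_{y'}f_i=e_i'+\delta v_i'$, and $p$ is supported on rows of type $k$. So the same mean is at most $(\sqrt8\,\zeta+\delta\|\tilde v\|)\|p\|\le\|p\|/2$. Therefore $\|p\|\le38\delta$ for both values of $k$, and

$$\|D\bar x\|\le54\delta. \tag{21}$$

**Step 7: A descent direction remains.** Call $i\in\mathcal I_0$ *good* if $\|x_i-\bar x\|\le3\delta\sqrt\alpha$ and $\|c_i\|\le3\eta\sqrt\alpha$. By Markov's inequality, at least $7/9$ of $\mathcal I_0$ is good.

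At the output of a good agent, (16) and (21) give $\|a-b\|\le108N\delta+5\delta\sqrt\alpha$. By (15) and (18), $\mathcal H(x_i)\ge-3/8$. Also

$$|y_i^0/\theta-\mathcal H(x_i)|=\frac{\|c_i\|}{\mu\theta}\le\frac18 .$$

Hence $y_i^0\ge-\theta/2$, and the $\Psi$-term in (19) equals 1 for every good agent.

Let $x^\circ$ be the output of the single agent of $\mathcal I_0$ in case (ii), and let $x^\circ=\bar x$ otherwise. Every good agent satisfies $\|x_i-x^\circ\|\le\ell$. This is immediate in cases (ii) and (iii). In case (i), it follows from $\ell\ge5000^2\delta/240\ge3\delta\sqrt8$.

Since $b_Q^\circ=0$, there is a first index $j$ with $b_j^\circ<2\ell$. Every good agent then has $b_j\le3\ell$, and also $b_{j-1}\ge\ell$ if $j>1$. Put $\varphi_i=\langle\nabla\mathcal H(x_i),\nu_j\rangle/\sigma$. By (17), $\varphi_i\in[-6,1]$ for all $i\in\mathcal I_0$, and $\varphi_i\le-1$ for good agents. With (19), this gives

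$$\operatorname{av}_0[\omega_i\varphi_i]\le-\frac79+\frac29+\frac6{40}<-\frac13 .$$

Take the inner product of (20) with $\nu_j$, and use $D\nu_j=0$. We get $\sqrt3\,\mathsf S>\sigma/3=2\epsilon$, which contradicts $\mathsf S\le\epsilon$.

At least $QN\sqrt\chi/8\gtrsim\sqrt\chi\,n\sqrt{Q^*}$ rounds are therefore required. This proves Theorem 3. ∎

## Appendix C: Supporting Lemmas

**Lemma 3 (Chebyshev Gossip).** *There is a polynomial $\widetilde M$ in $M$, of degree at most $d=\lceil\sqrt\chi\rceil$, with $\widetilde MP=P$ and $\|\widetilde M-P\|\le1/2$.*

*Proof.* If $\lambda=0$, take $\widetilde M=M$. Otherwise take $\widetilde M=T_d(M/\lambda)/T_d(1/\lambda)$, where $T_d$ is the Chebyshev polynomial. We have $|T_d|\le1$ on $[-1,1]$. By convexity of $T_d$ on $[1,\infty)$, we also have $T_d(1/\lambda)\ge1+d^2(1/\lambda-1)\ge2$. ∎

**Lemma 4 (Local Work).** *Let Relax use the step size $1/\Lambda_i(q)$, where*

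$$\Lambda_i(q)=L+\rho+\beta L^2+\beta L\|c_i(q)\|.$$

*Then every call terminates and does not increase $U$. The total work satisfies the bound in Theorem 1.*

*Proof.* For any $q$ and $\tilde q$,

$$J_i(\tilde q)^\top c_i(\tilde q)-J_i(q)^\top c_i(q)=J_i(\tilde q)^\top\big(c_i(\tilde q)-c_i(q)\big)+\big(J_i(\tilde q)-J_i(q)\big)^\top c_i(q).$$

Hence $\|\nabla\phi_i(\tilde q)-\nabla\phi_i(q)\|\le\Lambda_i(q)\|\tilde q-q\|$. A step from $q$ therefore decreases $\phi_i$ by at least $\|\nabla\phi_i(q)\|^2/(2\Lambda_i(q))$. This is at least $\eta^2/(2\Lambda_i(q))$, and at least $\eta/2$ times the step length. Since $\frac\beta2\|c_i\|^2\le\phi_i$, the values $\Lambda_i(q)$ stay bounded during a call, so the call terminates.

Let $E=m\sum_kR_k$ be the total decrease over all agents and calls. By (8), $\mathbb EE\le m\Delta$. Each $q_i$ travels a total distance of at most $2E/\eta$. So throughout the run,

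$$\Lambda_i(q)\le\Lambda_{\max}:=L+\rho+\beta L^2(1+2E/\eta).$$

There are thus at most $2E\Lambda_{\max}/\eta^2$ gradient steps in total. Each agent makes $\sum_k(1+\tau_k)$ calls, and this number has mean $2K(1+1/\gamma)$. Markov's inequality, applied to it and to $E$, completes the proof. ∎

**Lemma 5 (The Network).** *Let $64\le\chi\le m^2$. There is a network of $m$ agents with $1-\lambda\ge1/\chi$ that contains three disjoint sets of size $\lfloor m/4\rfloor$, two of which are at distance at least $\sqrt\chi/8$.*

*Proof.* Let $d=\lceil m/\sqrt\chi\rceil$, so that $d\le2m/\sqrt\chi\le m/4$. Place the agents on a cycle, and join those at cyclic distance at most $d$. Let $A$ average over the $2d+1$ nearest agents, including the agent itself. Put $M=(I+A)/2\succeq0$.

The nontrivial eigenvalues of $A$ have the form

$$\frac1{2d+1}\sum_{|l|\le d}\cos(2l\vartheta)=\frac{\sin((2d+1)\vartheta)}{(2d+1)\sin\vartheta},\qquad\vartheta\in[\pi/m,\pi/2].$$

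If $(2d+1)\vartheta\ge\pi$, this is at most $1/2$. Otherwise, the inequality $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$ shows that it is at most $1-\frac{8d(d+1)}{3m^2}\le1-2/\chi$. Hence $1-\lambda\ge1/\chi$.

Take three consecutive arcs of $\lfloor m/4\rfloor$ agents. The first and third are at cyclic distance more than $m/4$. Their graph distance is therefore at least $m/(4d)\ge\sqrt\chi/8$. ∎
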